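# Certifying a Learned Statistician: Worst-Case Guarantees for Distinct-Value Estimation by Random Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. proposed training an estimator for the number of distinct values (NDV) once, on synthetic columns, and using it on every workload. Their evidence for this transfer is empirical. We prove that it holds after one change at inference time, when rows are sampled independently at a known rate $r$. The change, *padding*, merges the sample with a sample of a synthetic column and subtracts that column's NDV from the prediction.

For an explicit training distribution that meets their uniformity condition, **every** padded model has the following guarantee. Its expected additive loss on **every** column with at most $N$ rows and $K$ distinct values is at most $e^2$ times the model's average synthetic loss. The same holds for every additive property.

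The guarantee is strong enough to give near-optimal estimators. Let $1/(1+\ln K)\le r\le1/3$. Take any model class of pseudo-dimension $W$ that contains the affine functions of $O(r\log^2K)$ profile features. Least squares on $O(W)$ synthetic examples, followed by padding, has worst-case error $O(K^{1-r/(2-2r)})$ with probability $0.9$. This is minimax optimal up to logarithmic factors. Without padding, the same guarantee for all well-fitting small ReLU networks needs $K^{\Omega(\log K)}$ examples, whatever the training distribution. We also prove transfer to columns of unbounded size, and we learn entropy and distance to uniformity to fixed accuracy from $O(N/\log N)$ sampled rows.

## 1 Introduction

Database systems often need the NDV of a column that is too large to scan. The classical approach derives a formula for the NDV from the frequency counts of a random sample. Wu et al. [1] replace the formula with a neural network trained on synthetic columns. They call the network *workload-agnostic*, because it sees no real table during training.

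Supervised learning controls only the average error on the training distribution, and a real column can look unlike any synthetic one. Wu et al. address this gap by arguing that an ideally trained model approximates a maximum likelihood estimator. That argument does not constrain a trained network on inputs that are rare in training.

This paper asks *whether a small error on synthetic columns can certify a small error on all columns, for a model about which nothing else is known*. We show that it can. The reason is a condition that Wu et al. imposed for a different purpose: profiles with the same number of rows and the same NDV should be equally likely.

### Certifying a Statistician: a Toy Example

Suppose a model predicts the mean of a Gaussian sample, and the means used in training follow a Laplace distribution of scale $b$. A test sample has an arbitrary mean $\mu$. Draw $\mu'$ from the Laplace distribution, add it to every test point, run the model, and subtract $\mu'$.

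The density of $\mu+\mu'$ is at most $e^{|\mu|/b}$ times the training density. So for every $|\mu|\le b$, the expected loss is at most $e$ times the synthetic loss. For columns, disjoint union plays the role of addition, and uniformly random profiles play the role of the Laplace distribution.

### Our Contributions and Solution Overview

All results assume independent sampling of rows. Except for the first, they also assume a training rate $1/(1+\ln K)\le r\le 1/3$ (with $K=N$ in the last), and they hold with constant probability.

- *A certificate for arbitrary models.* Padding turns average synthetic loss into a bound on worst-case loss. This holds for every model, additive property and sampling rate (Theorem 1).
- *Near-optimal estimators from few examples.* Any model that fits $O(W)$ examples as well as the best affine model is nearly minimax once padded (Theorem 2). For affine models at $r=\Theta(1/\log K)$, $O(\log K)$ examples suffice.
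- *A negative result without padding.* No choice of training distribution gives the same guarantee for small ReLU networks from fewer than $K^{\Omega(\log K)}$ examples (Theorem 3).
- *Out-of-range generalization.* Suppose $r\ln K$ exceeds a constant. One model, trained on columns with $O(K\log^4K)$ expected rows, gives ratio error $1+O(K^{-r/(2-2r)})$ on every column with at least $K$ distinct values (Theorem 4).
- *Other properties.* Combined with a plug-in estimate for frequent values, the method estimates entropy and distance to uniformity within $O(1/(r\log N))$ (Theorem 5). These are the two extensions proposed in [1].

### Related Work

**Sample-based NDV estimation.** The worst-case ratio error over all columns is of order $r^{-1/2}$ [2]. For additive error a small constant times $N$, the sample size is $\Theta(N/\log N)$ [3, 4]. For fixed $r<1/2$, Polyanskiy and Wu [5] show that the minimax error is $N^{1-r/(2-2r)}$ up to logarithmic factors. These rates are not new here. What is new is that ordinary supervised training of a flexible model attains them. Our lower bound follows the analytic method of [5, 6], and Laguerre polynomials were used for binomial sampling in [7].

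**Learned estimators.** Li et al. [8] learn estimators that are linear in the profile, guided by polynomial approximation. Luedtke et al. [9] search for minimax procedures by adversarial training. Cannella et al. [10] give training priors for Poisson empirical Bayes whose Bayes estimator has near-optimal worst-case regret. That guarantee passes to a network that approximates the Bayes estimator well enough, whereas ours needs only the network's average loss. We know of no earlier worst-case guarantee for an unrestricted NDV model trained on synthetic columns.

**Self-correction and invariance.** Padding adapts the self-correction of linear functions by Blum, Luby and Rubinfeld [11]. That nearly invariant priors are nearly least favorable is classical [12]. The representation of uniform partitions by independent geometric variables is due to Fristedt [13].

### Paper Organization

Section 2 defines the problem and the training distributions. Section 3 proves the certificate. Section 4 treats training, and Section 5 treats larger columns and other properties. The longer proofs are in the Appendix.

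## 2 Preliminaries

**Profile.** A column has profile $F=(F_j)_{j\ge1}$, where $F_j$ counts the values that occur exactly $j$ times. It has $|F|=\sum_j jF_j$ rows and NDV $D(F)=\sum_jF_j$. An *additive property* has the form $\Phi(F)=\sum_j\varphi(j)F_j$.

**Problem statement.** Each row enters the sample independently with known probability $r$, as in the training data of [1]. The sample is a multiset with profile $f$ and NDV $d=\sum_if_i$. We want to estimate $\Phi(F)$ from it. The ratio error of an estimate $\hat D$ is $\max\{\hat D/D,D/\hat D\}$.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is the $\ell_2$ norm of a sequence. For an integer $K$, put
$$\beta=\frac{1-r}{r},\qquad \varepsilon=K^{-1/(2\beta)},\qquad m=\Big\lceil\frac{\ln^2K}{\beta}\Big\rceil,\qquad \delta=10^{-4}.$$
Most results assume
$$r\le 1/3\quad\text{and}\quad \ln K\ge\beta. \tag{A}$$

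### 2.1 Training Distributions

Take weights $w(j)\in(0,\infty]$ with $\sum_je^{-w(j)}<\infty$. Draw a profile $G$ with independent entries
$$\mathbb P(G_j=k)=(1-e^{-w(j)})e^{-kw(j)},\qquad k=0,1,\dots,$$
where $0\cdot\infty=0$. Almost surely $G$ has finitely many nonzero entries. Writing $w(H)=\sum_jw(j)H_j$, we have
$$\mathbb P(G=H)\propto e^{-w(H)},\qquad \mathbb E\,G_j\le\frac1{w(j)},\qquad \operatorname{Var}G_j=\frac1{4\sinh^2(w(j)/2)}\le\frac1{w(j)^2}. \tag{1}$$

We use three choices of weights.

- $\mathcal U_{N,K}$ has $w(j)=j/N+1/K$.
- $\mathcal U_N$ has $w(j)=j/N$.
- $\mathcal U_K^{\rm cap}$ has $w(j)=1/K$ for $j\le M$ and $w(j)=\infty$ otherwise, where $M=\lceil 8(m+\ln(K/\delta))/r\rceil$.

Under the first two, $G$ is uniform given $|G|$ and $D(G)$. This is exactly the uniformity condition of [1]. We drop their other condition, that $\log D$ be uniform.

The third is uniform in the same sense among profiles with frequencies at most $M$. Under (A) we have $M=O(\log^2K)$, so its columns have $O(K\log^4K)$ expected rows.

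### 2.2 Negative Results

The following bound is our benchmark. For fixed $r$, the rate is known from [5]. We prove a version that is uniform in $r$ in Appendix 7.1.

**Proposition 1.** *Let $r\le1/3$ and $N\ge K\ge C$. For every estimator there is a column with exactly $N$ rows and at most $K$ distinct values on which, with probability at least $1/3$, the error is at least $c\,\varepsilon K/\ln^4(e/\varepsilon)$.*

## 3 Overview of Learning Framework

Fix an additive property $\Phi$ and weights $w$. A training example is a pair $(g,\Phi(G))$, where $G$ is drawn as in Section 2.1 and $g$ is the profile of a sample of $G$. A *model* $h$ is any real function of a sample profile.

**Padding.** Given the real sample profile $f$, draw a fresh example and output
$$h^+(f)=h(f+g)-\Phi(G).$$
This takes one model evaluation and no further access to the table.

**Theorem 1.** *For every sampling rate, additive property $\Phi$, model $h$, measurable loss $\ell\ge0$, and column $F$ with $w(F)<\infty$,*
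$$\mathbb E\,\ell\big(h^+(f)-\Phi(F)\big)\le e^{w(F)}\;\mathbb E\,\ell\big(h(g)-\Phi(G)\big).$$
*Under $\mathcal U_{N,K}$ the factor is at most $e^2$ whenever $|F|\le N$ and $D(F)\le K$. Under $\mathcal U_N$ it is at most $e$ whenever $|F|\le N$.*

*Proof.* Let $\lambda(H)$ be the expected loss of $h$ on a column with profile $H$, and let $p$ be the law of $G$. Given $G$, the vector $f+g$ is distributed as the sample profile of $F+G$. By additivity, the error of $h^+$ is $h(f+g)-\Phi(F+G)$. By (1), $p(H)=e^{w(F)}p(F+H)$. The left side therefore equals
$$\sum_Hp(H)\lambda(F+H)=e^{w(F)}\sum_Hp(F+H)\lambda(F+H)\le e^{w(F)}\sum_Hp(H)\lambda(H).\qquad\square$$

Take $\ell(x)=\mathbf 1\{|x|>t\}$. The synthetic loss is then a failure probability, which can be measured on held-out synthetic data. That one measurement bounds the failure probability on every covered column.

The proof also allows $h$ to read the row count, in which case we pass it $|F|+|G|$. For an affine model, $h(f)-h(0)=h(f+g)-h(g)$. So $h(f)-h(0)$ needs no padding: its error exceeds $2t$ with probability at most $1+e^{w(F)}$ times the synthetic failure probability.

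**About the size of training columns.** Columns from $\mathcal U_N$ have $\sum_j j/(e^{j/N}-1)\le\pi^2N^2/6$ expected rows. A certificate for all additive properties needs this order, whatever procedure replaces padding.

**Proposition 2.** *Let $r\le1/3$, let $\mathcal B$ be a distribution of columns, and let $A>0$. Suppose that for every additive $\Phi$, model $h$ and $t>0$, some estimator based on the sample alone satisfies*
$$\mathbb P(|\hat\Phi-\Phi(F)|>t)\le A\,\mathbb P_{\mathcal B}(|h(g)-\Phi(G)|>t)\quad\text{for all }|F|\le N.$$
*Then $\mathbb E_{\mathcal B}|G|\ge N(N-1)/(6A)$.*

*Proof.* For $j<N$ take $\Phi(F)=F_j$, $h=0$ and $t=1/3$. The single-value columns with $j$ and $j+1$ rows have sample distributions within total variation $r$. Every estimator thus fails on one of them with probability at least $1/3$. Hence $\mathbb P_{\mathcal B}(G_j\ge1)\ge1/(3A)$. Multiply by $j$ and sum. $\square$

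## 4 Learning Estimator from Data

### 4.1 Features and Model Structure

Theorem 1 is useful only if some model has small synthetic error. This needs proof, because a synthetic column is much larger than the columns it certifies. Under $\mathcal U_K^{\rm cap}$, for example, each of the $M$ profile entries fluctuates by about $K$.

We use the features $x_m(f)=(f_1,\dots,f_m,d)$.

**Proposition 3.** *Assume (A) and $w(j)\ge1/K$ for all $j$. Some affine function $h^*$ of $x_m$ satisfies $\mathbb E\,(h^*(g)-D(G))^2\le(9\varepsilon K)^2$.*

The fluctuations of the entries are independent, so the biases at different frequencies add in squares. Laguerre polynomials let us control this sum by Parseval's identity. The proof is in Appendix 7.2.

### 4.2 Model Training

Let $\mathcal H$ be a class of functions of $x_m$ that contains all affine functions. Let $W$ be its *pseudo-dimension*, the VC dimension of the sets $\{(x,y):h(x)>y\}$. For affine models $W=m+2$. For ReLU networks with $P$ parameters and $L$ layers, $W=O(PL\log P)$ [14].

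Call $h\in\mathcal H$ *acceptable* if its mean squared training error is at most that of the best affine function. Every empirical risk minimizer is acceptable, but global optimization is not required.

**Theorem 2.** *Assume (A). Train on $T\ge CW$ independent examples from $\mathcal U_{N,K}$ or from $\mathcal U_K^{\rm cap}$. With probability at least $0.99$ over the training set, every acceptable $h$ satisfies*
$$\mathbb P\big(|h^+(f)-D(F)|>C\varepsilon K\big)\le0.01.$$
*Under $\mathcal U_{N,K}$ this holds for every column with $D(F)\le K$ and $|F|\le N$. Under $\mathcal U_K^{\rm cap}$ it holds for every column with $D(F)\le K$, whatever its number of rows.*

The proof is in Appendix 7.3. By Proposition 1, no estimator improves on this error by more than a factor $O(\ln^4(e/\varepsilon))$.

### 4.3 A Negative Result without Padding

One might hope to avoid padding by making the training data more diverse. For flexible models this fails, because there are too many distinguishable workloads to cover.

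**Theorem 3.** *Assume (A) and $K\ge C$, and put $m_0=\lfloor(\ln K)/40\rfloor\le m$. For every distribution $\mathcal B$ of training columns, there are a column $F$ with $|F|\le K$ and a ReLU network $\nu$ with $2m_0+1$ units, reading $f_1,\dots,f_{m_0}$, such that*
$$\mathbb P(\nu(f)=1)\ge0.99,\qquad \mathbb P_{\mathcal B}(\nu(g)\neq0)\le K^{-m_0/4}.$$
*Suppose $T\le K^{m_0/4}/100$, and let $h$ be the best affine fit. With probability at least $0.99$, both models $h\pm K\nu$ have the same training error as $h$. Without padding, one of them errs on $F$ by at least $K$ with probability at least $0.49$.*

These networks form a class of pseudo-dimension $\operatorname{polylog}K$. With padding, Theorem 2 covers them using $\operatorname{polylog}K$ examples. The proof is in Appendix 7.4.

## 5 Usage and Deployment

### 5.1 Out-of-Range Generalization

A model trained on $\mathcal U_K^{\rm cap}$ can be applied to a column with at most $N$ rows, for any $N$, as follows.

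1. For $k=1,\dots,\lceil\log_2(2N/K)\rceil$, assign the values independently and uniformly to $2^k$ buckets.
2. Run $h^+$ with fresh padding on each bucket's part of the sample. Let $Z_k$ be the median of the $2^k$ results.
3. Output $2^kZ_k$ for the largest $k$ with $Z_k\ge K/8$. If there is no such $k$, output $K$.

This uses $O(N/K)$ model evaluations.

**Theorem 4.** *Let $r\le1/3$ and $\ln K\ge C\beta$, and train on $\mathcal U_K^{\rm cap}$ as in Theorem 2. With probability at least $0.99$ over the training set, every acceptable $h$ has the following properties.*

*(a) On every column with $D\ge K$, the procedure has ratio error at most $1+C\varepsilon$ with probability at least $0.9$.*

*(b) Suppose the column is sampled at a rate $r_1<r$ and $Dr_1/r\ge2K$. Then the output multiplied by $\sqrt{r/r_1}$ has ratio error at most $3\sqrt{r/r_1}$ with probability at least $0.9$.*

With $r=\Theta(1/\log K)$, part (b) gives ratio error $O(1/\sqrt{r_1\log K})$ without retraining. The lower bound of [2] does not apply, because it relies on a column with very few distinct values. The proof is in Appendix 7.5.

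### 5.2 Entropy and Distance to Uniformity

Write $\varphi(j)=j\psi(j)$ and $a_j=j(\psi(j+1)-\psi(j))$. Call $\Phi$ *regular* if
$$|\psi(1)|\le1,\qquad \sup_j|a_j|\le1,\qquad \sum_j(a_{j+1}-a_j)^2\le4.$$
For a column with $N$ rows, this class covers three standard targets.

- The NDV has $\psi(j)=1/j$ and $a_j=-1/(j+1)$.
- The entropy is $\ln N-\Phi/N$ with $\psi(j)=\ln j$. Here $a_j$ increases within $[0,1]$.
- The total variation distance to the uniform distribution on a known domain of $k$ values is $1-\Phi/N$, with $\psi(j)=\min\{1,N/(kj)\}$. Here $a_j$ lies in $[-1,0]$ and $\sum_j|a_{j+1}-a_j|\le3$.

Put $J=\lceil(\ln N)^2/r\rceil$. Split $\psi$ into $\psi_{\rm hi}(j)=\psi(\max\{j,J\})$ and $\psi_{\rm lo}=\psi-\psi_{\rm hi}$. Train and pad with the label $\Phi_{\rm lo}(G)=\sum_jj\psi_{\rm lo}(j)G_j$, and output
$$\hat\Phi=h^+(f)+\sum_{i\ge1}\frac ir\,\psi_{\rm hi}(\lceil i/r\rceil)\,f_i.$$

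**Theorem 5.** *Let $r\le1/3$ and $\ln N\ge\beta$, and let $\Phi$ be regular. Define $\mathcal H$, $W$ and acceptability as before, with $m$ replaced by $m_1=\lceil J^2\ln N\rceil+1=O(\log^7N)$. Train on $T\ge CW$ examples from $\mathcal U_N$. With probability at least $0.99$ over the training set, every acceptable $h$ and every column with $|F|\le N$ satisfy*
$$\mathbb P\Big(|\hat\Phi-\Phi(F)|>\frac{CN}{r\ln N}\Big)\le0.1.$$

Thus $O(N/\log N)$ expected sampled rows give any fixed accuracy for $\Phi/N$. For small fixed accuracy this order is optimal over the class, since by Proposition 1 the NDV already requires it. The proof is in Appendix 7.6.

## 6 Conclusion and Future Work

A model trained on uniformly random profiles is provably workload-agnostic once its input is padded. Its synthetic loss certifies its worst-case loss, and for NDV the certified error can be nearly minimax.

We make no claim about the network released with [1], which uses a different generator and a logarithmic loss. The constants in Theorems 2–5 are not optimized, and we have not evaluated padding experimentally. Certificates for non-additive properties and for block sampling remain open.

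## 7 Appendix

Write $X_j\sim\mathrm{Bin}(j,r)$ and $(P_rv)(j)=\mathbb E\,v(X_j)$. The quantity $r\,\mathbb P(X_j=i)$ is the probability that the $(i+1)$-st success occurs at trial $j+1$. Hence
$$\sum_{j\ge0}\mathbb P(X_j=i)=\frac1r,\qquad \|P_rv\|^2\le\sum_{j\ge0}\mathbb E\,v(X_j)^2=\frac{\|v\|^2}{r}. \tag{2}$$

### 7.1 Proof of Proposition 1

For $a>0$ define
$$\Delta_a(z)=(1-z)^8\exp\Big(-a\frac{1+z}{1-z}\Big)=\sum_{j\ge0}\Delta_{a,j}z^j.$$
The exponential has modulus at most one in the unit disc. Each differentiation costs a factor at most $C(1+a)|1-z|^{-2}$, so the fourth derivative of $\Delta_a$ is bounded by $C(1+a)^4$. Cauchy's estimate gives
$$|\Delta_{a,j}|\le C(1+a)^4(j+1)^{-4}. \tag{3}$$
Letting $z\uparrow1$ shows that $\sum_j\Delta_{a,j}=\sum_jj\Delta_{a,j}=0$.

Take $a=\ln(1/\varepsilon)$, so that $\Delta_{a,0}=\varepsilon$ and $e^{-a\beta}=K^{-1/2}$. Let $p_j=(j+1)^{-4}/\zeta(4)$ for $j\ge0$. Choose $\kappa=c(1+a)^{-4}$ so that $\kappa|\Delta_{a,j}|\le p_j/2$. Then $p_j^\pm=p_j\pm\kappa\Delta_{a,j}$ are two distributions with equal means and bounded second moments.

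Draw $k=\lfloor c_1K\rfloor$ frequencies independently from $p^+$ or from $p^-$, where $c_1$ is a small constant. Let $S$ be their sum, and add one value of frequency $N-S$. If $S>N/2$, which has probability $O(c_1)$, use a single-value column with $N$ rows instead.

*The first $k$ counts.* Let $\pi^\pm$ be the law of one sample count. Sampling substitutes $1-r+rz$ for $z$ in a generating function, and
$$\Delta_a(1-r+rz)=r^8e^{-a\beta}\Delta_{a/r}(z).$$
By (3), $|\pi_i^+-\pi_i^-|\le Cr^4K^{-1/2}(i+1)^{-4}$.

The $(i+1)$-st success has expected time $(i+1)/r$, so Jensen's inequality gives $\pi_i^-\ge cr^3(i+1)^{-4}$. Thus $\chi^2(\pi^+\|\pi^-)\le C/K$. The two laws of the $k$ counts are therefore within total variation $O(\sqrt{c_1})$.

*The last count.* The distance between $\mathrm{Bin}(n,r)$ and $\mathrm{Bin}(n+1,r)$ is $r\max_i\mathbb P(X_n=i)\le C/\sqrt n$. Replace the last count by an independent $\mathrm{Bin}(N-\lfloor\mathbb ES\rfloor,r)$ variable, whose law is the same for both signs. This changes each joint law by $O(c_1+\sqrt{k/N})$ in total variation.

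For small $c_1$, the two sample laws are thus within $0.1$. The numbers of nonzero frequencies have means $2k\kappa\varepsilon$ apart and standard deviations at most $\sqrt k$. Since $\varepsilon\ge K^{-1/4}$, we have $\sqrt k=o(k\kappa\varepsilon)$.

Suppose an estimator had error below $k\kappa\varepsilon/2$ with probability above $2/3$ on every column. It would identify the sign with probability above $0.6$, while the total variation bound allows at most $0.55$. $\square$

### 7.2 Proof of Proposition 3

**Lemma 1.** *Let $u$ and $\varphi$ be bounded, with $u(0)=0$. For a suitable constant $u_*$, the model $h(f)=u_*+\sum_iu(i)f_i$ satisfies*
$$\mathbb E\,(h(g)-\Phi(G))^2\le\sum_{j\ge1}\frac{(P_ru(j)-\varphi(j))^2}{w(j)^2}+\sum_{j\ge1}\frac{\operatorname{Var}u(X_j)}{w(j)}.$$

*Proof.* Choose $u_*$ so that the error has mean zero. Given $G$, the error has mean $u_*+\sum_jG_j(P_ru(j)-\varphi(j))$ and variance $\sum_jG_j\operatorname{Var}u(X_j)$. Apply the law of total variance, the independence of the $G_j$, and (1). $\square$

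The Laguerre polynomials $L_j(t)=\sum_k\binom jk(-t)^k/k!$ form an orthonormal basis of $L^2(\mathbb R_+,e^{-t}dt)$ [15]. Since $\mathbb E\binom{X_j}{k}=r^k\binom jk$, they satisfy
$$\mathbb E\,L_{X_j}(t/r)=L_j(t). \tag{4}$$

**Lemma 2.** *Let $\xi$ be a finitely supported sequence on $\{0,1,\dots\}$, and let $Q=\sum_j\xi(j)L_j$. Fix $0<\eta\le1/2$, $\tau>0$ and an integer $n\ge1$. Put $\beta'=\beta/(1-\eta)$, $\xi_\eta(j)=(1-r\eta)^j\xi(j)$, and*
$$B=\int_\tau^\infty Q^2e^{-t}\,dt,\qquad V=\int_0^\tau Q^2e^{(\beta'-1)t}\,dt.$$
*There is a sequence $v$ supported on $\{0,\dots,n\}$ with*
$$v(0)=\int_0^\tau Qe^{-t}dt,\qquad \|v\|^2\le rV,\qquad \|P_rv-\xi_\eta\|\le\sqrt B+e^{-\eta n}\sqrt V.$$

*Proof.* Let $\rho=r(1-\eta)/(1-r\eta)$. Then $\rho\le r$ and $(1-\rho)/\rho=\beta'$. Define
$$v_0(i)=\int_0^\tau Q(t)L_i(t/\rho)e^{-t}\,dt.$$
By (4) at rate $\rho$, the sequence $P_\rho v_0$ lists the Laguerre coefficients of $Q\mathbf 1_{[0,\tau]}$. Parseval's identity gives $\|P_\rho v_0-\xi\|^2=B$.

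Substituting $t=\rho x$ shows that $v_0$ lists the Laguerre coefficients of $\rho Q(\rho x)e^{(1-\rho)x}\mathbf 1\{x\le\tau/\rho\}$. Parseval's identity now gives $\|v_0\|^2=\rho V\le rV$.

Put $v_1(i)=(1-\eta)^iv_0(i)$. Expanding the binomial sum gives $P_rv_1(j)=(1-r\eta)^jP_\rho v_0(j)$, so $\|P_rv_1-\xi_\eta\|\le\sqrt B$. Let $v$ be the restriction of $v_1$ to $i\le n$. By (2), $\|P_r(v-v_1)\|\le e^{-\eta n}\sqrt V$. $\square$

To prove the proposition, apply Lemma 2 with
$$\xi(j)=\mathbf 1\{j=0\},\qquad \eta=\frac{\beta}{2\ln K},\qquad \tau=\frac{\ln K}{\beta'}=\frac{\ln K}{\beta}-\frac12,\qquad n=m.$$
Then $Q=1$ and $B=e^{-\tau}=\sqrt e\,\varepsilon^2$. Since $\beta'\ge2$, we have $V\le Ke^{-\tau}$. Also $e^{-\eta m}\le K^{-1/2}$, and $v(0)=1-e^{-\tau}>1/3$ because $\tau\ge1/2$.

Set $u(i)=1-v(i)/v(0)$. Then $u(0)=0$ and $u(i)=1$ for $i>m$, so the model of Lemma 1 is affine in $x_m$. Lemma 2 and (2) give
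$$\sum_{j\ge1}(P_ru(j)-1)^2\le36e^{-\tau},\qquad \sum_{j\ge1}\operatorname{Var}u(X_j)\le9Ke^{-\tau}.$$
By Lemma 1, the mean squared error is at most $45K^2e^{-\tau}\le(9\varepsilon K)^2$. $\square$

### 7.3 Proof of Theorem 2

**Lemma 3.** *Suppose some affine $h^*$ has synthetic mean squared error at most $R^2$, and $T\ge CW$. With probability at least $1-\delta$ over the training set, every acceptable $h$ satisfies $\mathbb P(|h(g)-\Phi(G)|>2R/\delta)\le\delta$.*

*Proof.* By Markov's inequality, with probability at least $1-\delta/2$ the mean squared training error of $h^*$ is at most $2R^2/\delta$. The same then holds for every acceptable $h$. So at most a fraction $\delta/2$ of its training errors exceed $t=2R/\delta$ in absolute value.

The families $\{h(x)-y>t\}$ and $\{h(x)-y<-t\}$ each have VC dimension at most $W$. We use the uniform convergence theorem [16]: with $T\ge C(W+\ln(1/\gamma))/\gamma^2$ examples, all empirical frequencies in such a family are within $\gamma$ of their probabilities, except with probability $\gamma$. Apply it to both families with $\gamma=\delta/4$. $\square$

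By Proposition 3, Lemma 3 applies with $R=9\varepsilon K$. Put $\varepsilon_1=18\varepsilon/\delta$. Under $\mathcal U_{N,K}$, Theorem 1 bounds the probability of an error above $\varepsilon_1K$ by $e^2\delta$.

Under $\mathcal U_K^{\rm cap}$, take any $F$ with $D(F)\le K$. Obtain $F'$ by deleting rows until every frequency above $M$ equals $M$. Then $D(F')=D(F)$ and $w(F')\le1$.

Sample both columns with the same coins. Their features $x_m$ agree unless some shortened value has at most $m$ of its $M$ remaining rows sampled. By a Chernoff bound, this has probability at most $Ke^{-rM/8}\le\delta$. Theorem 1 applied to $F'$ now gives
$$\mathbb P(|h^+(f)-D(F)|>\varepsilon_1K)\le(e+1)\delta\le4\delta. \tag{5}$$
$\square$

### 7.4 Proof of Theorem 3

Write $n=m_0$ and $q=\lceil1/r\rceil\le2+\ln K$. Consider columns whose frequencies lie in $\{q,2q,\dots,nq\}$. For $1\le i\le n$, their expected features are
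$$\mu_i=\mathbb Ef_i=\beta^{-i}\sum_jF_j(1-r)^j\binom ji.$$

We first show that $\mu$ determines $F$ stably. For $1\le k\le n$, let $\ell_k$ be the Lagrange basis polynomial of node $k$ among the nodes $0,\dots,n$. On $[0,n]$, each of its derivatives is bounded by $n^n/(k!(n-k)!)\le(2e)^n$. Newton's formula and the mean value theorem give
$$\ell_k(j/q)=\sum_{i=1}^nc_{ki}\binom ji,\qquad |c_{ki}|\le q^{-i}(2e)^n.$$
Hence $F_{kq}(1-r)^{kq}=\sum_ic_{ki}\beta^i\mu_i$. Since $\beta\le q$ and $(1-r)^{-nq}\le e^{2n}$, any two such columns satisfy
$$\|F-F'\|_\infty\le n(2e^3)^n\|\mu-\mu'\|_\infty\le100^n\|\mu-\mu'\|_\infty.$$

Let each $F_{kq}$ range over the multiples of $\lceil23\cdot100^n\sqrt K\rceil$ in $[0,K/(n^2q)]$. All these columns have at most $K$ rows. Since $100^n\le K^{0.12}$, there are at least $K^{n/4}$ of them for large $K$.

The boxes of radius $11\sqrt K$ around their vectors $\mu$ are disjoint. One box therefore has probability at most $K^{-n/4}$ under $\mathcal B$. Fix its column $F$ and define
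$$\nu(f)=\Big(1-\sum_{i\le n}\big[(f_i-\mu_i-10\sqrt K)_++(\mu_i-f_i-10\sqrt K)_+\big]\Big)_+.$$
This network vanishes outside the box. Since $\sum_i\operatorname{Var}f_i\le K$, Chebyshev's inequality gives $\nu(f)=1$ with probability at least $0.99$ on $F$.

By a union bound, $\nu$ vanishes on the whole training set with probability at least $0.99$. Whenever $\nu(f)=1$, one of $h(f)\pm K$ is at distance at least $K$ from $D(F)$. So one of the two models has this error with probability at least $0.49$. $\square$

### 7.5 Proof of Theorem 4

Fix a model satisfying (5). The assumption $\ln K\ge C\beta$ ensures $\varepsilon_1\le1/64$.

(a) Let $k^*=\lceil\log_2(2D/K)\rceil$. This level is among those examined, and $D2^{-k^*}\in(K/4,K/2]$.

At a level $k\ge k^*$, call a bucket *balanced* if its NDV is within $\varepsilon_1K$ of $D2^{-k}$. By the inequalities of Chebyshev and Markov, a quarter or more of the buckets are unbalanced with probability at most $4D2^{-k}/(\varepsilon_1K)^2$. Summed over $k\ge k^*$, this is at most $4/(\varepsilon_1^2K)\le\delta$.

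A balanced bucket has at most $K$ values. Given the assignment, the estimates on balanced buckets err by more than $\varepsilon_1K$ independently, each with probability at most $4\delta$. By Chebyshev's inequality, $2^k/4$ or more of them err with probability at most $256\delta\,2^{-k}$.

So, except with probability $257\delta<0.03$,
$$|Z_k-D2^{-k}|\le2\varepsilon_1K\quad\text{at every examined level }k\ge k^*.$$
On this event $Z_{k^*}\ge K/8$, so the selected level $k$ is at least $k^*$. Both $Z_k$ and $D2^{-k}$ are then at least $K/16$. The ratio error is at most $1+32\varepsilon_1\le3/2$.

(b) Put $\theta=r_1/r$. A sample at rate $r_1$ is a sample at rate $r$ of an intermediate column, which is itself a sample at rate $\theta$. By a Chernoff bound, the intermediate NDV $D'$ satisfies $K\le\theta D/2\le D'\le D$, except with probability $e^{-K/4}$.

Apply (a) to the intermediate column. The rescaled output lies between $\sqrt\theta D/3$ and $3D/(2\sqrt\theta)$. $\square$

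### 7.6 Proof of Theorem 5

*The learned part.* Put $\xi(j)=\psi_{\rm lo}(j+1)$. It vanishes for $j\ge J-1$, and $|a_l|\le1$ gives $(j+1)|\xi(j)|\le J$. In particular $\|\xi\|^2\le2J^2$.

Let $\bar a_j=a_j$ for $1\le j<J$, and $\bar a_j=0$ otherwise. The Laguerre recurrence [15] is
$$tL_j=(2j+1)L_j-(j+1)L_{j+1}-jL_{j-1}.$$
It shows that the $j$-th Laguerre coefficient of $tQ(t)$ is $\bar a_j-\bar a_{j+1}$. By regularity, $\int_0^\infty t^2Q^2e^{-t}dt\le6$. Hence $B\le6/\tau^2$ in Lemma 2.

Apply that lemma with $\eta=J^{-2}$, $n=m_1-1$, and $\tau=\ln N/(2\beta')\ge(r\ln N)/4$. Then
$$V\le2J^2\sqrt N,\qquad e^{-\eta n}\le\frac1N,\qquad \|\xi-\xi_\eta\|\le\eta J^{3/2}\le\frac1{\ln N}.$$
Since $J=O(\log^3N)$, these bounds give $\|P_rv-\xi\|\le C/(r\ln N)$.

Set $u(0)=0$ and $u(i)=(i/r)\,v(i-1)$ for $i\ge1$. For any function $y$ we have $\mathbb E[X_j\,y(X_j-1)]=jr\,\mathbb E\,y(X_{j-1})$. Therefore
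$$P_ru(j)=j\,P_rv(j-1),\qquad \mathbb E\,u(X_j)^2\le\frac{jm_1}{r}\,\mathbb E\,v(X_{j-1})^2.$$
Lemma 1 with $w(j)=j/N$, together with (2), bounds the synthetic mean squared error for $\Phi_{\rm lo}$ by
$$N^2\|P_rv-\xi\|^2+\frac{Nm_1V}{r}\le\frac{CN^2}{(r\ln N)^2}.$$
By Lemma 3 and Theorem 1, every acceptable $h$ has $|h^+(f)-\Phi_{\rm lo}(F)|\le CN/(r\ln N)$, except with probability $e\delta$.

*The plug-in part.* For a value of frequency $j$, put $Y=X_j/r$. Its error is
$$(Y-j)\psi_{\rm hi}(j)+Y\big(\psi_{\rm hi}(\lceil Y\rceil)-\psi_{\rm hi}(j)\big).$$
The first terms are centered and independent across values. Their total variance is $O(N\log^2N/r)$.

For the second terms, regularity gives
$$|\psi(y)-\psi(y')|\le2|\ln(y/y')|\le\frac{2|y-y'|}{\sqrt{yy'}}.$$
Take $y=\max\{\lceil Y\rceil,J\}$ and $y'=\max\{j,J\}$. The second term is then at most $2\sqrt{Y/J}\,|\lceil Y\rceil-j|$ in absolute value. By Cauchy–Schwarz, its expected absolute value is at most
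$$2\sqrt{j/J}\,\big(\sqrt{j/r}+1\big)\le\frac{4j}{\sqrt{rJ}}\le\frac{4j}{\ln N}.$$
The plug-in part thus has expected absolute error $O(N/\ln N)$. Markov's inequality completes the proof. $\square$
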